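\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\oD}{\overline D}
\newcommand{\oa}{\overline\alpha}

\begin{document}
\title[Two-clock learning rates under partial coverage]{Two-clock learning rates for $Q$-learning under partial coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Robbins-Monro conditions for $Q$-learning involve every state-action pair. We show that it is enough to cover one optimal strategy, if the learning rate depends suitably on both the global and the local clock. The classical recursion, with a constant initial guess and no pessimistic penalty, yields an $\varepsilon$-optimal strategy from $\widetilde O(C(1-\beta)^{-4}\varepsilon^{-2})$ steps of a single trajectory, plus a mixing term of order $\varepsilon^{-1}$. Here $\beta$ is the discount factor and $C$ measures the coverage of the optimal strategy. The learning strategy may depend on the history. For $\beta>1/2$ both clocks are needed. Up to logarithms, the worst-case error of the value estimate after $T$ steps is at most $T^{-1/2}$ with two clocks, at least $T^{-1/3}$ with the global clock alone, and at least $T^{-1/(1+2\beta)}$ with the local clock alone.
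\end{abstract}
\subjclass[2020]{93E35, 62L20, 90C40}
\keywords{$Q$-learning, learning rate, local and global clocks, Robbins-Monro conditions, single-policy concentrability, pessimism}

\maketitle

\section{Problem description}
\label{sec:1}
Consider a Markov decision process (MDP) with finite state and action spaces $X$, $A$ and discount factor $\beta$. Put $H=1/(1-\beta)$. The $Q$-learning algorithm \cite{watkins} follows a trajectory $z_t=(x_t,a_t)$ and corrects the entry $z$ of its table with the weight
\begin{equation} \label{1.1}
\gamma_t(z)=\alpha_t I_{\{z_t=z\}}.
\end{equation}
The learning rate $\alpha_t$ is usually a function either of the global clock $t$ or of the local clock $n_t(z_t)$, where
$$ n_t(z)=\sum_{i=0}^t I_{\{z_i=z\}}.$$
The table converges to the optimal $Q$-function if $\sum_t\gamma_t(z)=\infty$ and $\sum_t\gamma_t^2(z)<\infty$ for all $z$: see \cite{jaakkola,tsitsiklis}. Rokhlin \cite{rokhlin} verified these Robbins-Monro conditions for monotone learning rates which use two clocks at once (his local clock counts visits to a state). He assumed that the MDP is communicating and that the exploration is persistent, that is, the probabilities of all actions are bounded away from zero.

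This result suggests two questions. Is anything gained by using two clocks? And must the guarantee depend on how often the useless actions are tried? For average reward algorithms the choice of the clock can decide between convergence and divergence \cite{antrobius}, but in the discounted case either clock gives convergence. So both questions concern finite-time bounds. We will see that they have a common answer.

Let $\mu$ be the stationary distribution of $z_t$, and let $\widetilde O$ hide logarithmic factors. By \cite{li}, the leading term in the number of steps needed for the uniform accuracy $\varepsilon$ is $\widetilde O(H^4\varepsilon^{-2}/\min_z\mu(z))$, and this is sharp for the standard learning rates. For the uniform error no learning rate removes the dependence on the rarest pair \cite[Proposition 6.1]{peng}. To find a good strategy, however, it should be enough to see the optimal actions. The appropriate measure of coverage is the single-policy concentrability coefficient $C^*$ of \cite{rashidinejad}: the largest ratio of the discounted occupation measure of an optimal strategy to $\mu$.

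The obstacle is that a rarely tried action can look good by chance, and the maximum in the update rule spreads this error. The established remedy is to subtract a confidence penalty from the rewards: see \cite{jin,rashidinejad,shi,yan} and the survey \cite{chen}. For $Q$-learning with such a penalty and a stationary learning strategy, Yan, Li, Chen and Fan \cite{yan} obtained the leading term $\widetilde O(|X|C^*H^5\varepsilon^{-2})$. Adding variance reduction, they reached the minimax order $|X|C^*H^3\varepsilon^{-2}$.

We show that a learning rate with two clocks can replace the penalty. Our main result, Theorem \ref{th:1}, gives the leading term
\begin{equation} \label{1.2}
\widetilde O\left(|X|C^*H^4\varepsilon^{-2}\right)
\end{equation}
for the classical recursion. The bound applies to the final value estimate and to the strategy which is greedy for the running maximum of the tables. For the strategy which is greedy for the last table we get $H^6$ in place of $H^4$. Thus (\ref{1.2}) has the same powers of $H$ and $\varepsilon$ as the full coverage bound of \cite{li}, and is smaller by the factor $H$ than the bound of \cite{yan} for penalized $Q$-learning without variance reduction. We know of no earlier bound of order $\varepsilon^{-2}$ for the unpenalized recursion under such coverage. Theorem \ref{th:2} shows that for $\beta>1/2$ no learning rate with one clock gives this order for the value estimate.

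The mechanism is the following. We start below all possible values. As long as no sum $\sum_t\gamma_t(z)$ runs ahead of a common schedule, a known part $b$ of the initial error survives in every entry. We keep the learning rate below a small multiple of $b^2$, so that the noise is small compared with $b$. A pair which is visited $N$ times then stops moving when $b$ is of order $N^{-1/2}$, and the error left in its entry acts as the confidence penalty. The global clock determines the current level $b$. The local clock holds back the frequently visited pairs.

The opposite idea, of using large initial values in place of exploration, was analyzed in \cite{evendar}. Geometrically decreasing steps are familiar from least squares regression \cite{ge}. In the proofs we use versions of the total variance argument of \cite{azar}, of the monotonicity technique of \cite{sidford}, and of the comparison arguments of \cite{tsitsiklis,wainwright}.

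\section{Markov decision processes and coverage conditions}
\label{sec:2}
Throughout the paper $\beta\in[1/2,1)$, so that $H\ge 2$. Put $Z=X\times A$ and $\mathscr F_t=\sigma(z_0,r_0,\dots,r_{t-1},z_t)$. Given $\mathscr F_t$, the joint law of the reward $r_t\in[0,1]$ and the next state $x_{t+1}$ depends only on $z_t$. Denote by $r(z)$ the mean reward and by $q(y|z)$ the transition kernel, and put $Pf(z)=\sum_y q(y|z)f(y)$. The actions are selected by a learning strategy, which may be randomized and may use the whole past. Inequalities between functions are understood pointwise.

The optimal value function $V$ and the $Q$-function take values in $[0,H]$ and satisfy
$$ Q=r+\beta PV,\qquad V(x)=\max_a Q(x,a).$$
Let $G(x,a)=V(x)-Q(x,a)\in[0,H]$. The value $V^g$ of a stationary deterministic strategy $g:X\to A$ satisfies the standard identity
\begin{equation} \label{2.1}
V(x)-V^g(x)=\E_x^g\sum_{j=0}^\infty\beta^jG(z_j),
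\end{equation}
where $\E_x^g$ refers to the process controlled by $g$ and started at $x$. We call $g$ greedy for a table $Q'$ if $g(x)\in\arg\max_a Q'(x,a)$ for all $x$. Fix a strategy $g^*$ which is greedy for $Q$, and let $P_*$ be its transition matrix.

For $\mathscr F_t$-measurable $\alpha_t\in[0,1]$ the $Q$-learning recursion is
\begin{equation} \label{2.2}
Q_{t+1}(z)=(1-\gamma_t(z))Q_t(z)+\gamma_t(z)\bigl(r_t+\beta V_t(x_{t+1})\bigr),\quad V_t(x)=\max_aQ_t(x,a).
\end{equation}

We consider two assumptions on the learning strategy. Each involves a number $\tau\in\mathbb N$ and a function $\mu:Z\to[0,1]$, which is allowed to vanish. Let $T$ be the number of steps. The first assumption is
\begin{equation} \label{2.3}
\left|\P(z_{t+\tau}=z|\mathscr F_t)-\mu(z)\right|\le 1/T,\qquad t\ge0,\quad z\in Z.
\end{equation}
For a stationary strategy inducing a uniformly ergodic chain, as in \cite{yan}, it holds with the stationary distribution $\mu$ and $\tau=t_{\rm mix}\lceil\log_2T\rceil$: see \cite[Section 4.5]{levin}. The second assumption is one-sided:
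\begin{equation} \label{2.4}
\frac1\tau\sum_{j=1}^\tau\P(z_{t+j}=z|\mathscr F_t)\ge\mu(z),\qquad t\ge0,\quad z\in Z.
\end{equation}
It requires neither stationarity nor aperiodicity. By \cite[Lemma 1]{rokhlin}, in a communicating MDP every persistent exploration strategy satisfies (\ref{2.4}) with a strictly positive $\mu$.

For a distribution $\rho$ on $X$ put $\rho(f)=\sum_x\rho(x)f(x)$ and
$$ d_\rho=(1-\beta)\sum_{j=0}^\infty\beta^j\rho P_*^j,\qquad C(\rho)=\sum_{x:\,d_\rho(x)>0}\frac{d_\rho(x)}{\mu(x,g^*(x))}\in[1,\infty].$$
The coefficient $C^*$ is the largest term of the last sum. Hence $C(\rho)\le|X|C^*$.

We will work with the error $D_t=Q-Q_t$. For $D:Z\to\mathbb R$ put
$$ \mathcal MD(x)=\min_a\bigl(G(x,a)+D(x,a)\bigr),\qquad FD=\beta P\mathcal MD.$$
Note that $\mathcal MD_t=V-V_t$. The operators $\mathcal M$ and $F$ are monotone. Since $G\ge0$ and $G(x,g^*(x))=0$, we have
\begin{equation} \label{2.5}
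\min_zD(z)\le\mathcal MD(x)\le D(x,g^*(x)),\qquad F(\lambda D)\le\lambda FD\quad(\lambda\ge1).
\end{equation}

Denote by $\langle c,f_i\rangle_t$ the value at time $t$ of the solution of $y_{i+1}=(1-\gamma_i)y_i+\gamma_if_i$, $y_0=c$. Here $i$ is a dummy index and all quantities are functions of $z$. Explicitly,
\begin{equation} \label{2.6}
\langle c,f_i\rangle_t=w_{-1}c+\sum_{i=0}^{t-1}w_if_i,\qquad w_{-1}=\prod_{j=0}^{t-1}(1-\gamma_j),\quad w_i=\gamma_i\prod_{j=i+1}^{t-1}(1-\gamma_j).
\end{equation}
The weights are non-negative and their sum is $1$. More generally,
\begin{equation} \label{2.7}
\sum_{s=-1}^iw_s=\prod_{j=i+1}^{t-1}(1-\gamma_j).
\end{equation}
In this notation (\ref{2.2}) becomes
\begin{equation} \label{2.8}
D_t=\langle D_0,FD_i-\xi_i\rangle_t,\qquad \xi_i=r_i+\beta V_i(x_{i+1})-r(z_i)-\beta PV_i(z_i),
\end{equation}
and $\E(\xi_i|\mathscr F_i)=0$.

Let $v(z)$ be the variance of $r_t+\beta V(x_{t+1})$ given $z_t=z$. Put
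$$ u=\frac1H+\frac v{H^2}\in\left[\frac1H,1\right],\qquad U=2-\left(1-\frac QH\right)^2\in[1,2],\qquad U^\vee(x)=\max_aU(x,a).$$

\begin{lemma} \label{lem:1}
We have $\beta PU^\vee\le U-u$. Furthermore, let $\eta\in[0,1]$, $h\ge0$ and $|D-D'|\le\eta D'+hU$. Then
\begin{equation} \label{2.9}
|FD-FD'|\le\eta FD'+h(U-u).
\end{equation}
\end{lemma}
\begin{proof}
Given $z_t=z$, the random variable
$$ 1-\frac{r_t+\beta V(x_{t+1})}H=(1-\beta)(1-r_t)+\beta\left(1-\frac{V(x_{t+1})}H\right)$$
has mean $1-Q(z)/H$ and variance $v(z)/H^2$. By the convexity of the square,
$$ \frac v{H^2}\le\frac1H+\beta P\left(1-\frac VH\right)^2-\left(1-\frac QH\right)^2.$$
Since $U^\vee=2-(1-V/H)^2$, the right-hand side equals $U-\beta PU^\vee-1/H$. This proves the first claim. To get (\ref{2.9}), take the minimum over $a$ in
$$ (1-\eta)(G+D')-hU^\vee\le G+D\le(1+\eta)(G+D')+hU^\vee$$
and apply $\beta P$.
\end{proof}

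The next lemma passes from a table to its greedy strategy without the usual loss of a factor $H$.

\begin{lemma} \label{lem:2}
Let $L>0$, $D\ge0$ and $D\ge e^{-u/(4L)}FD$. If $g$ is greedy for $Q-D$, then
$$ V-V^g\le3\mathcal MD+9H^2e^{-L}.$$
\end{lemma}
\begin{proof}
For $z=(x,g(x))$ we have
$$ \mathcal MD(x)=G(z)+D(z)\ge G(z)+\beta e^{-u(z)/(4L)}P\mathcal MD(z).$$
Put $S_j=\sum_{i<j}u(z_i)$. Iterating and using $\mathcal MD\ge0$, we get
\begin{equation} \label{2.10}
\mathcal MD(x)\ge\E_x^g\sum_{j=0}^\infty\beta^je^{-S_j/(4L)}G(z_j).
\end{equation}
By Lemma \ref{lem:1}, $\beta PU^\vee\le U(1-u/2)\le Ue^{-u/2}$. So $\beta^je^{S_j/2}U(z_j)$ is a supermartingale, and $\beta^j\E_x^ge^{S_j/2}\le2$. Since $S_j\ge j/H$, it follows that
\begin{equation} \label{2.11}
\sum_{j=0}^\infty\beta^j\E_x^ge^{S_j/4}\le2\sum_{j=0}^\infty e^{-j/(4H)}\le2(1+4H)\le9H.
\end{equation}
Considering the cases $S_j\le4L$ and $S_j>4L$, we see that
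$$ G(z_j)\le e^{1-S_j/(4L)}G(z_j)+He^{S_j/4-L}.$$
It remains to substitute this into (\ref{2.1}) and to use (\ref{2.10}), (\ref{2.11}).
\end{proof}

We also recall a form of Freedman's inequality \cite{freedman}. Let $\zeta_i$ be martingale differences with conditional variances $\sigma_i^2$, and let $\lambda>0$ be a constant such that $\lambda|\zeta_i|\le1$. Then with probability at least $1-2e^{-L}$
\begin{equation} \label{2.12}
\Bigl|\sum_{i<n}\zeta_i\Bigr|\le\lambda\sum_{i<n}\sigma_i^2+\frac L\lambda\qquad\text{for all }n.
\end{equation}
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so the maximal inequality applies to the supermartingales $\exp(\pm\lambda\sum\zeta_i-\lambda^2\sum\sigma_i^2)$.

\section{Learning rates with two clocks}
\label{sec:3}
In this section $Q_0\equiv-H$. Equivalently, one can start from zero and add $1$ to all rewards. Then $|Q_t|\le H$, $|\xi_t|\le2H$ and
\begin{equation} \label{3.1}
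H\le D_0\le2H,\qquad FD_0=Q-r+\beta H\le D_0-1.
\end{equation}

Fix $\delta\in(0,1)$, an integer $L\ge10+\ln(|Z|T/\delta)$ and a number $0<\kappa\le1/(2000L)$. Put
$$ \Delta=\frac1L,\qquad K=\lceil HL^2\rceil,\qquad\ell=\left\lfloor\frac T{2K}\right\rfloor,\qquad m=72\tau L^3,$$
and assume that $T\ge2K$. We will use the bounds
\begin{equation} \label{3.2}
\Delta\le0.1,\qquad\frac{K\Delta^2}H\le1.005,\qquad\frac1\ell\le\frac{5HL^2}T,\qquad2|Z|Te^{-L}\le\frac\delta2.
\end{equation}
Divide the last $K\ell$ steps into the epochs
$$ J_k=\{s_k,\dots,s_{k+1}-1\},\quad 0\le k<K,\qquad s_k=T-(K-k)\ell.$$
Note that $s_0\ge T/2$ and $s_K=T$. Put $k(t)=k$ for $t\in J_k$, $k(t)=0$ for $t<s_0$, and $k(T)=K-1$. The level and the largest learning rate of the $k$-th epoch are
$$ b_k=He^{-k\Delta/H},\qquad\oa_k=\frac{\kappa^2b_k\min\{b_k,1\}}{H^3L}.$$

We define two learning rates. Both vanish for $t<s_0$. The first one is a function of $t$ and $n_t(z_t)$:
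\begin{equation} \label{3.3}
\alpha_t=\frac1{\varphi(t,n_t(z_t))},\qquad\varphi(t,n)=\max\left\{\frac1{\oa_k},\,Lm,\,\frac{L\ell n}{t+1}\right\},\quad t\in J_k.
\end{equation}
The second one restarts the local clock in each epoch, and does not use $\tau$:
\begin{equation} \label{3.4}
\alpha_t=\begin{cases}\oa_k,&n_t(z_t)-n_{s_k-1}(z_t)\le\lceil\Delta/\oa_k\rceil,\\ 0,&\text{otherwise},\end{cases}\qquad t\in J_k.
\end{equation}
Neither of them uses the rewards, the table $Q_t$, or any knowledge of $\mu$, $\rho$, $g^*$.

Let $\Gamma_k(z)=\sum_{t\in J_k}\gamma_t(z)$. The role of the Robbins-Monro conditions is played by the following properties, required for all $k<K$:
\begin{itemize}
\item[(i)] $\alpha_t=0$ for $t<s_0$, and $0\le\alpha_t\le\oa_k$ for $t\in J_k$;
\item[(ii)] $\Gamma_k(z)\le\Delta(1+\Delta)$ for all $z$;
\item[(iii)] $\Gamma_k(z)\ge\min\{\Delta(1-\Delta),\,\oa_k\mu(z)\ell/4\}$ for all $z$ with $\mu(z)\ell\ge m$.
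\end{itemize}
Clearly, both learning rates satisfy (i).

\begin{lemma} \label{lem:3}
Assume either (\ref{2.3}), (\ref{3.3}) or (\ref{2.4}), (\ref{3.4}). Then (ii) and (iii) hold with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
For a pair $z$ write $\mu=\mu(z)$, and let $n(J)$ be the number of visits to $z$ at times $t\in J$.

(a) Assume (\ref{2.3}), (\ref{3.3}). For $t\ge\tau$ put $p_t=\P(z_t=z|\mathscr F_{t-\tau})$. Along a progression $s,s+\tau,\dots$ the variables $I_{\{z_t=z\}}-p_t$ are martingale differences with conditional variances at most $p_t$. Apply (\ref{2.12}) with $\lambda=\Delta/6$ for all $z$ and all $s\in[\tau,T)$. By (\ref{3.2}) the exceptional probability is at most $\delta/2$. An interval $J\subset[0,T)$ consists of at most $\tau$ finite progressions of this kind and at most $\tau$ times $t<\tau$. Since $|p_t-\mu|\le1/T$, we get for all such intervals
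\begin{equation} \label{3.5}
\bigl|n(J)-\mu|J|\bigr|\le\frac\Delta6(\mu|J|+1)+6\tau L^2+1+\tau\le\frac\Delta6(\mu|J|+m).
\end{equation}
If $\mu\ell<m$, then $n(J_k)\le(1+\Delta)m$, and (ii) follows from $\alpha_t\le\Delta/m$.

Let $\mu\ell\ge m$. By (\ref{3.5}), the numbers $n(J_k)/\ell$ and $n_t(z)/(t+1)$, $t\ge s_0$, lie between $(1-\Delta/3)\mu$ and $(1+\Delta/3)\mu$. So at every visit to $z$ in $J_k$
$$ \min\left\{\oa_k,\frac\Delta{(1+\Delta/3)\mu\ell}\right\}\le\alpha_t\le\frac\Delta{(1-\Delta/3)\mu\ell}.$$
Summing over the $n(J_k)$ visits, we obtain (ii) and (iii).

(b) Assume (\ref{2.4}), (\ref{3.4}). Then
$$ \min\{\Delta,\oa_kn(J_k)\}\le\Gamma_k(z)\le\Delta+\oa_k\le\Delta+\Delta^2,$$
which gives (ii). Let $\mu\ell\ge m$. The epoch $J_k$ contains $N=\lfloor\ell/\tau\rfloor\ge\ell/(2\tau)$ consecutive blocks of length $\tau$. Let $\chi_j\in[0,1]$ be the fraction of the $j$-th block spent at $z$. Its conditional mean, given the history before the block, is at least $\mu$. From $e^{-\chi_j}\le1-(1-e^{-1})\chi_j$ we get
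$$ \P\Bigl(\sum_{j=1}^N\chi_j\le N\mu/2\Bigr)\le e^{N\mu/2-(1-e^{-1})N\mu}\le e^{-N\mu/8}\le e^{-L}.$$
Outside this event $n(J_k)\ge\tau N\mu/2\ge\mu\ell/4$. The union bound over $z$ and $k$ gives (iii).
\end{proof}

Consider the recursion with the same learning rates, but without noise:
$$ \oD_t=\langle D_0,F\oD_i\rangle_t.$$
The next two lemmas are pathwise statements. The first one says that a part of the initial error survives in all entries. The second one says that little of it survives along the optimal strategy.

\begin{lemma} \label{lem:4}
We have $0\le F\oD_t\le\oD_{t+1}\le\oD_t$. Under (i), (ii) also
\begin{equation} \label{3.6}
\oD_t\ge b_k/25,\qquad t\le s_{k+1},\quad0\le k<K.
\end{equation}
\end{lemma}
\begin{proof}
Non-negativity follows from (\ref{2.5}). If $F\oD_t\le\oD_t$, then $\oD_{t+1}$ lies between these two functions, and $F\oD_{t+1}\le F\oD_t\le\oD_{t+1}$. So the first claim follows from (\ref{3.1}) by induction.

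Put $c_k=\min_z\oD_{s_k}(z)$ and $\Delta'=\Delta(1+\Delta)$. For $t\in J_k$ we have $F\oD_t\ge\beta c_{k+1}$, and $\prod_{t\in J_k}(1-\gamma_t)\ge1-\Delta'$ by (ii). As $c_k\ge\beta c_{k+1}$, this gives
$$ c_{k+1}\ge(1-\Delta')c_k+\Delta'\beta c_{k+1}.$$
Since $\Delta'/(1-\Delta')\le\Delta+3\Delta^2$, we obtain
$$ c_{k+1}\ge c_k\left(1+\frac{\Delta'}{H(1-\Delta')}\right)^{-1}\ge c_k\exp\left(-\frac{\Delta+3\Delta^2}H\right).$$
Now $c_0\ge H$ and (\ref{3.2}) imply $c_{k+1}\ge e^{-3.015}b_{k+1}\ge e^{-3.065}b_k\ge b_k/25$.
\end{proof}

For a distribution $\rho$ put
\begin{equation} \label{3.7}
\Lambda=\frac{C(\rho)H^4L^2}{\kappa^2T},\qquad\mathcal E(\rho)=\sqrt\Lambda+\Lambda+\frac{C(\rho)\tau H^3L^5}T.
\end{equation}
Note that $H^2e^{-L}\le H^2/T\le\Lambda$.

\begin{lemma} \label{lem:5}
Let $f_k(x)=\oD_{s_k}(x,g^*(x))$. Under (i), (iii) we have $\rho(f_K)\le720\,\mathcal E(\rho)$ for all $\rho$.
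\end{lemma}
\begin{proof}
Fix $\sigma\in(0,1]$ and write $\mu_x=\mu(x,g^*(x))$. Put
$$ \phi(x)=\min\left\{2H,\ \frac1{\mu_x\ell}\left(\frac{120H^2}{\kappa^2\sigma}+2Hm\right)\right\},\qquad\Phi=\sum_{j=0}^\infty\beta^jP_*^j\phi,$$
where $1/0=\infty$. Then $\Phi=\phi+\beta P_*\Phi$. Let $\Delta_1=\Delta(1-2\Delta)$ and $B_k=2H(1-\Delta_1/H)^k$. By (\ref{3.2}), $B_k\le2e^{2.01}b_k\le15b_k$ for $k\le K$. Let $k_*$ be the first $k\le K$ with $b_k<\sigma$, or $k_*=K$ if there is none. We claim that
\begin{equation} \label{3.8}
f_k\le B_k+\Phi,\qquad k\le k_*.
\end{equation}

For $k=0$ this follows from (\ref{3.1}). Suppose that it holds for some $k<k_*$, and fix $x$. If $\phi(x)=2H$, then $f_{k+1}(x)\le2H\le\Phi(x)$. Otherwise $\mu_x\ell\ge m$, and (iii) applies to $z=(x,g^*(x))$. Since $1-e^{-y}\ge(1-\Delta)y$ for $y\in[0,\Delta]$, we get
$$ 1-\prod_{t\in J_k}(1-\gamma_t(z))\ge1-e^{-\Gamma_k(z)}\ge h:=\min\{\Delta_1,\ \oa_k\mu_x\ell/8\}.$$
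By Lemma \ref{lem:4}, $F\oD_t(z)\le F\oD_{s_k}(z)\le f_k(x)$ for $t\in J_k$. By (\ref{2.5}), $F\oD_{s_k}(z)\le\beta P_*f_k(x)$. Therefore
\begin{align*}
f_{k+1}(x)&\le(1-h)f_k(x)+hF\oD_{s_k}(z)\le(1-h)f_k(x)+h\beta P_*f_k(x)\\
&\le B_k+\Phi(x)-h\bigl(B_k/H+\phi(x)\bigr).
\end{align*}
We need the subtracted term to be at least $B_k-B_{k+1}=\Delta_1B_k/H$. This is clear if $h=\Delta_1$. In the other case we use $\min\{b_k,1\}\ge\sigma$:
$$ h\phi(x)\ge\frac{\kappa^2b_k\sigma}{8H^3L}\cdot\frac{120H^2}{\kappa^2\sigma}=\frac{15b_k\Delta}H\ge\frac{\Delta_1B_k}H.$$
So (\ref{3.8}) is proved.

We have $f_K\le f_{k_*}$, $b_{k_*}\le\sigma+He^{-L}$ and $\rho(\Phi)=H\sum_xd_\rho(x)\phi(x)$. By (\ref{3.2}) and (\ref{3.8}),
$$ \rho(f_K)\le15\sigma+15He^{-L}+\frac{600\Lambda}\sigma+\frac{720\,C(\rho)\tau H^3L^5}T.$$
It remains to take $\sigma=\min\{1,\sqrt\Lambda\}$.
\end{proof}

We turn to the noise. It can be bounded by a small additional drift, however irregular the visits are.

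\begin{lemma} \label{lem:6}
Assume (i). With probability at least $1-\delta/2$ the inequality
\begin{equation} \label{3.9}
\bigl|D_t-\langle D_0,FD_i\rangle_t\bigr|\le\Bigl\langle\kappa,\ 2\kappa b_{k(i)}u+\frac{4\kappa}HFD_i\Bigr\rangle_t
\end{equation}
holds for every $t\le T$ such that $D_0,\dots,D_{t-1}\ge0$.
\end{lemma}
\begin{proof}
Put
$$ v_i=\E(\xi_i^2|\mathscr F_i),\qquad\lambda_s=\frac{LH}{\kappa b_{k(s)}},\qquad\theta_i=\frac{\kappa\min\{b_{k(i)},1\}}{H^2}.$$
For $s\le i<T$ condition (i) gives $\lambda_s\gamma_i\le\lambda_i\oa_{k(i)}=\theta_i$. In particular, $\lambda_s\gamma_i|\xi_i|\le1$. Apply (\ref{2.12}) with $\lambda=\lambda_s$ to the sequence $\gamma_i(z)\xi_i$, $s\le i<T$, for all $z$ and $s$. With probability at least $1-\delta/2$ we get
\begin{equation} \label{3.10}
\Bigl|\sum_{i=s}^{t-1}\gamma_i\xi_i\Bigr|\le\sum_{i=s}^{t-1}\gamma_i\theta_iv_i+\frac{\kappa b_{k(s)}}H,\qquad0\le s<t\le T.
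\end{equation}
By (\ref{2.7}), for any sequence $(y_i)$
$$ \sum_{i=0}^{t-1}w_iy_i=\sum_{s=-1}^{t-1}w_s\sum_{i=\max\{s,0\}}^{t-1}\gamma_iy_i.$$
Use this identity for $y_i=\xi_i$ and for $y_i=\theta_iv_i$. Since $b_0=H$, from (\ref{3.10}) we obtain
\begin{equation} \label{3.11}
|\langle0,\xi_i\rangle_t|\le\langle\kappa,\ \theta_iv_i+\kappa b_{k(i)}/H\rangle_t.
\end{equation}
Only the times $i$ with $z_i=z$ contribute to the entry $z$. If $D_i\ge0$, then $0\le V-V_i\le2H$, and at such times
$$ v_i\le2v(z)+2\beta^2P(V-V_i)^2(z)\le2v(z)+4HFD_i(z).$$
Substituting this into (\ref{3.11}) and recalling (\ref{2.8}), we get (\ref{3.9}).
\end{proof}

The key step is that the noise changes each entry of the error only by a small fraction of that entry. It rests on (\ref{2.9}), a perturbed form of the classical fact that monotone subhomogeneous maps do not increase relative errors (see \cite[Chapter 2]{lemmens}).

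\begin{lemma} \label{lem:7}
Assume (i). On the event where (ii) and the conclusion of Lemma \ref{lem:6} hold,
\begin{equation} \label{3.12}
|D_t-\oD_t|\le121\kappa L\,\oD_t\le\oD_t/2,\qquad t\le T.
\end{equation}
\end{lemma}
\begin{proof}
For $k<K$ put $\eta_k=110\kappa(k+1)\Delta/H$. By (\ref{3.2}), $\eta_k\le111\kappa L$. From (\ref{3.6}) we get
\begin{equation} \label{3.13}
\Theta_t:=\eta_{k(t)}\oD_t+2\kappa b_{k(t)}U\le(111\kappa L+100\kappa)\oD_t\le121\kappa L\,\oD_t.
\end{equation}
So it is enough to prove that $|D_t-\oD_t|\le Y_t\le\Theta_t$, where
$$ Y_t=\Bigl\langle\kappa,\ \Bigl(\eta_{k(i)}+\frac{8\kappa}H\Bigr)F\oD_i+2\kappa b_{k(i)}U\Bigr\rangle_t.$$

(a) We show that $Y_t\le\Theta_t$. For $t\le s_0$ we have $Y_t=\kappa\le2\kappa b_0U$. For $s_k\le t\le s_{k+1}$ put $R_t^k=Y_t-\eta_k\oD_t-2\kappa b_kU$. Then
$$ R^k_{t+1}=(1-\gamma_t)R^k_t+\gamma_t\frac{8\kappa}HF\oD_t,\qquad t\in J_k.$$
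Suppose that
\begin{equation} \label{3.14}
R^k_{s_k}\le-\frac{10\kappa\Delta}H\oD_{s_k}.
\end{equation}
This is true for $k=0$, since $R^0_{s_0}\le-\eta_0\oD_{s_0}$. By (ii), $\prod_{i=s_k}^{t-1}(1-\gamma_i)\ge1-1.1\Delta\ge0.89$, and $F\oD_i\le\oD_{s_k}$ for $i\in J_k$. Hence
$$ R^k_t\le\frac{\kappa\Delta}H(-10\cdot0.89+8\cdot1.1)\oD_{s_k}\le0,\qquad s_k\le t\le s_{k+1}.$$
If $k+1<K$, then at $t=s_{k+1}$ we use $b_k-b_{k+1}\le b_k\Delta/H$ and (\ref{3.6}):
$$ R^{k+1}_t=R^k_t-\frac{110\kappa\Delta}H\oD_t+2\kappa(b_k-b_{k+1})U\le\frac{\kappa\Delta}H(-110+100)\oD_t.$$
This is (\ref{3.14}) for $k+1$. By induction all $R_t^k$ are non-positive, as required.

(b) We show that $|D_t-\oD_t|\le Y_t$ by induction on $t$. The case $t=0$ is trivial. Suppose that the inequality holds for all $i<t$. By (a) and (\ref{3.13}), $0\le D_i\le2\oD_i$ for these $i$. So (\ref{3.9}) applies, and $FD_i\le2F\oD_i$ by (\ref{2.5}). Moreover, $|D_i-\oD_i|\le\Theta_i$, and (\ref{2.9}) gives
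$$ |FD_i-F\oD_i|\le\eta_{k(i)}F\oD_i+2\kappa b_{k(i)}(U-u).$$
Thus
\begin{align*}
|D_t-\oD_t|&\le\bigl|D_t-\langle D_0,FD_i\rangle_t\bigr|+\langle0,|FD_i-F\oD_i|\rangle_t\\
&\le\Bigl\langle\kappa,\ 2\kappa b_{k(i)}u+\frac{8\kappa}HF\oD_i+\eta_{k(i)}F\oD_i+2\kappa b_{k(i)}(U-u)\Bigr\rangle_t=Y_t.\qedhere
\end{align*}
\end{proof}

We can now prove the main result.

\begin{theorem} \label{th:1}
Let $Q_0\equiv-H$, $T\ge2K$ and $0<\kappa\le1/(2000L)$. Assume that either the learning strategy satisfies (\ref{2.3}) and the learning rate is (\ref{3.3}), or the learning strategy satisfies (\ref{2.4}) and the learning rate is (\ref{3.4}). Then with probability at least $1-\delta$ the following assertions hold for all distributions $\rho$, with $\mathcal E(\rho)$ given by (\ref{3.7}) and an absolute constant $c$.
\begin{itemize}
\item[(a)] $Q_t\le Q$ for all $t\le T$, and $\rho(V-V_T)\le c\,\mathcal E(\rho)$.
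\item[(b)] If $g$ is greedy for the table $\max_{t\le T}Q_t$, then $\rho(V-V^g)\le c\,\mathcal E(\rho)$.
\item[(c)] If $\kappa\le1/(2000HL^2)$ and $g$ is greedy for $Q_T$, then $\rho(V-V^g)\le c\,\mathcal E(\rho)$.
\end{itemize}
\end{theorem}
\begin{proof}
We work on the intersection of the events of Lemmas \ref{lem:3} and \ref{lem:6}.

(a) By (\ref{3.12}), $D_t\ge\oD_t/2\ge0$. By (\ref{2.5}) and (\ref{3.12}), $V-V_T=\mathcal MD_T\le2f_K$. Lemma \ref{lem:5} gives
\begin{equation} \label{3.15}
\rho(\mathcal MD_T)\le1440\,\mathcal E(\rho).
\end{equation}

(b) Put $\widehat D=\min_{t\le T}D_t\ge0$. The strategy $g$ is greedy for $Q-\widehat D$. From (\ref{2.5}), (\ref{3.6}), (\ref{3.12}) and $\beta\ge1/2$ we get $FD_i\ge b_{k(i)}/100$. Since $u\ge1/H$,
$$ 2\kappa b_{k(i)}u+\frac{4\kappa}HFD_i\le204\kappa uFD_i\le\frac u{8L}FD_i.$$
Furthermore, $FD_i\ge F\widehat D\ge0$, and $D_0-\kappa\ge FD_0\ge F\widehat D$ by (\ref{3.1}). So (\ref{3.9}) implies
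$$ D_t\ge\Bigl\langle D_0-\kappa,\Bigl(1-\frac u{8L}\Bigr)FD_i\Bigr\rangle_t\ge\Bigl(1-\frac u{8L}\Bigr)F\widehat D\ge e^{-u/(4L)}F\widehat D.$$
Taking the minimum over $t$, we see that Lemma \ref{lem:2} applies to $\widehat D$. The claim follows from $\mathcal M\widehat D\le\mathcal MD_T$, (\ref{3.15}) and $H^2e^{-L}\le\mathcal E(\rho)$.

(c) Now $\eta:=121\kappa L\le1/(16HL)$. By (\ref{3.12}), (\ref{2.5}) and Lemma \ref{lem:4},
$$ FD_T\le(1+\eta)F\oD_T\le(1+\eta)\oD_T\le\frac{1+\eta}{1-\eta}D_T\le e^{3\eta}D_T\le e^{u/(4L)}D_T.$$
Apply Lemma \ref{lem:2} to $D_T$ and conclude as in (b).
\end{proof}

Take the smallest admissible $L$ and $\kappa=1/(2000L)$. For $\varepsilon\in(0,1]$ the errors in (a), (b) are at most $\varepsilon$ when the number of steps is
\begin{equation} \label{3.16}
T=\widetilde O\left(\frac{C(\rho)H^4}{\varepsilon^2}+\frac{C(\rho)\tau H^3}\varepsilon\right).
\end{equation}
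This proves (\ref{1.2}). The choice $\kappa=1/(2000HL^2)$ gives the same for (c), with $H^6$ in the first term. Apart from its effect on $\mu$ and $\tau$, the number of actions enters only through $L$. Applying the theorem to point masses $\rho$, we get accuracy in all states at once, with $1/\min_x\mu(x,g^*(x))$ in place of $C(\rho)$. The term of order $\varepsilon^{-1}$ in \cite[Theorem 1]{yan} is $(|X|+H)C^*t_{\rm mix}H^2/\varepsilon$, which can be smaller than ours.

The proofs never use the fact that the next update takes place at the sampled successor state. So they also cover independent transitions drawn from $\mu$, with $\tau=1$. In that model no algorithm can improve the factor $|X|C^*\varepsilon^{-2}$ when $C^*\ge2$: see \cite{rashidinejad}.

\section{Learning rates with one clock}
\label{sec:4}
The need for both clocks is already visible in very small examples. Let $\mathcal K$ be the class of models (an MDP, a learning strategy and a distribution $\rho$) with the following properties:
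\begin{itemize}
\item the MDP is communicating, $|X|\le2$ and $|A|=2$;
\item the actions are drawn independently of the past from a fixed positive distribution, so the exploration is persistent;
\item condition (\ref{2.3}) holds with $\tau=2$, and $C(\rho)\le4$ for some optimal strategy.
\end{itemize}
For a given learning rate and initial guess put
$$ \mathcal R_T=\sup_{\mathcal K}\E\,\rho(|V_T-V|).$$
For the learning rate (\ref{3.3}), Theorem \ref{th:1} with $\delta=1/T$ gives $\mathcal R_T=O(T^{-1/2}\ln^2T)$ when $\beta$ is fixed.

\begin{theorem} \label{th:2}
Let $Q_0\equiv q_0\in\mathbb R$. There are $c>0$ and $T_0$, depending only on $\beta$ and $q_0$, such that for every $T\ge T_0$ and every deterministic sequence $\psi_j\in[0,1]$, possibly depending on $T$:
\begin{itemize}
\item[(a)] if $\alpha_t=\psi_t$, then $\mathcal R_T\ge c\,(T\ln T)^{-1/3}$;
\item[(b)] if $\alpha_t=\psi_{n_t(z_t)}$, then $\mathcal R_T\ge c\,T^{-1/(1+2\beta)}/\ln T$.
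\end{itemize}
\end{theorem}
\begin{proof}
Below $T$ is large, and $c$ denotes positive constants depending only on $\beta$, $q_0$. It is enough to prove the bounds for $\varepsilon=\max\{\mathcal R_T,1/T\}$. If $q_0>0$, take one state, zero rewards, and an action of probability $1/(2T)$. With probability at least $1/2$ this action is never used, so $\varepsilon\ge q_0/2$. From now on $q_0\le0$. We use two models.

\emph{Model I} punishes slow learning. Let $X=A=\{0,1\}$, $x_0=0$ and $\lambda\in(0,1/4]$. The action $a$ leads to the state $a$, and the reward is $I_{\{a=x\}}$. The action $1$ has probability $\sqrt\lambda$, and $\rho$ gives mass $\lambda$ to the state $1$. Then $V\equiv H$, the pair $z_{t+2}$ is independent of $\mathscr F_t$, and $C(\rho)=1+(1-\lambda)/(1-\sqrt\lambda)^2\le4$.

There is no noise, so $Q_t\le Q$. In particular, $Q_t(1,0)\le H-1$. Hence
$$ H-V_t(1)\ge h_t:=\min\{1,H-Q_t(1,1)\},$$
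and (\ref{2.2}) gives $h_{t+1}\ge(1-\gamma_t(1,1)/H)h_t$, $h_0=1$. Thus
\begin{equation} \label{4.1}
\varepsilon\ge\lambda\,\E\prod_{t<T}\bigl(1-\gamma_t(1,1)/H\bigr),\qquad\P(z_t=(1,1))\le\lambda.
\end{equation}

\emph{Model II} punishes fast learning. There is one state. The action $0$ pays $1/2$. The action $1$ pays $0$ or $1$ with equal probabilities, and is chosen with probability $p\in(0,1/2]$. Then $V=H/2$, and $C(\rho)\le2$ for $g^*=0$. Put $M=H/2-q_0\ge1$. Since $V_t\ge Q_t(0)$, from (\ref{2.2}) we get
$$ V-V_t\le V-Q_t(0)\le y_t:=M\prod_{i<t}\bigl(1-\gamma_i(0)/H\bigr).$$
Use the notation (\ref{2.6}) for the action $1$, with the weights $w_i$ taken at time $T$. Then
$$ V_T-V\ge Q_T(1)-V\ge W-S_T,\qquad W=\sum_{i=0}^{T-1}w_i(r_i-1/2),\quad S_t=\langle M,\beta y_i\rangle_t.$$
Let $\mathscr G=\sigma(a_0,\dots,a_{T-1})$, and let $\nu$ be the number of times $t<T$ with $a_t=1$. The weights and $S_T$ are $\mathscr G$-measurable. Given $\mathscr G$, the variable $W$ is a Rademacher sum with coefficients $w_i/2$, at most $\nu$ of which are non-zero. The Khintchine inequality (with the constant $1/\sqrt3$) and the Cauchy-Schwarz inequality give
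$$ \E(W^+|\mathscr G)\ge\frac17\Bigl(\sum_{i\ge0}w_i^2\Bigr)^{1/2}\ge\frac{1-w_{-1}}{7\sqrt{\nu+1}}.$$
Since $|V_T-V|\ge W^+-S_T$ and $w_{-1}\le S_T$, we obtain
\begin{equation} \label{4.2}
\E\bigl(|V_T-V|\,\big|\,\mathscr G\bigr)\ge\frac1{7\sqrt{\nu+1}}-2S_T.
\end{equation}

(a) We may assume that $\varepsilon\le1/(8H\ln T)$. Put $\Sigma=\sum_{t<T}\psi_t$. From (\ref{4.1}) with $\lambda=2\varepsilon$ we get $\varepsilon\ge2\varepsilon(1-2\varepsilon\Sigma)$, that is, $\Sigma\ge1/(4\varepsilon)$.

Consider Model II with $p=4H\varepsilon\ln T$, and put $\overline y_t=M\prod_{i<t}(1-p\psi_i/H)$. The actions are independent and $1-p\ge p$, so
$$ \E y_t\le\overline y_t,\qquad\E S_{t+1}=(1-p\psi_t)\E S_t+p\psi_t\beta\,\E y_t.$$
By induction $\E S_t\le\overline y_t$. Thus $\E S_T\le Me^{-p\Sigma/H}\le M/T\le M\varepsilon$. Since $pT\ge1$, from (\ref{4.2}) and Jensen's inequality we get
$$ (1+2M)\varepsilon\ge\frac1{7\sqrt{pT+1}}\ge\frac1{7\sqrt{8H\varepsilon T\ln T}}.$$
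This proves (a).

(b) Put $\Pi_n=\prod_{j=1}^n(1-\psi_j/H)$ and $\omega_n=\prod_{j=1}^n(1-\psi_j)$. By Bernoulli's inequality $\omega_n\le\Pi_n^H$. In Model I with $\lambda=n/(4T)$ the pair $(1,1)$ is visited at most $n$ times with probability at least $3/4$. So (\ref{4.1}) gives
\begin{equation} \label{4.3}
\Pi_n\le6\varepsilon T/n,\qquad1\le n\le T.
\end{equation}

Put $N_0=\lceil(1600M\varepsilon T)^{1/\beta}\rceil$. If $N_0>T/2$, then $\varepsilon\ge cT^{\beta-1}$. This is enough, since $1-\beta\le1/(1+2\beta)$ for $\beta\ge1/2$. Let $N_0\le T/2$, and let $N$ be the smallest minimizer of $n\omega_n$ over $1\le n\le N_0$. By (\ref{4.3}) and the identity $H-1=\beta H$,
\begin{equation} \label{4.4}
N\omega_N\le\frac{(6\varepsilon T)^H}{N_0^{H-1}}\le\left(\frac6{1600M}\right)^H\le\frac6{1600M}.
\end{equation}
For $1\le j<N$ we have $j\omega_j>N\omega_N\ge0$, and hence
\begin{equation} \label{4.5}
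\prod_{i=j+1}^N(1-\psi_i)=\frac{\omega_N}{\omega_j}\le\frac jN.
\end{equation}

Consider Model II with $p=N/T$ and the event $\mathscr A=\{N\le\nu\le4N\}\in\mathscr G$. An integer mean of a binomial law is also its median \cite{kaas}. Together with Markov's inequality this gives $\P(\mathscr A)\ge1/4$. Let $t_1<\dots<t_\nu$ be the times at which the action $1$ is used. On $\mathscr A$ we have $w_{-1}\le\omega_N$, and $w_{t_1}+\dots+w_{t_j}\le\min\{1,j/N\}$ by (\ref{2.7}), (\ref{4.5}). The sequence $y_t$ is positive and non-increasing, so summation by parts gives
$$ S_T\le M\omega_N+\frac1N\sum_{j=1}^Ny_{t_j}\le M\omega_N+\frac1N\sum_{t<T}I_{\{a_t=1\}}y_t\qquad\text{on }\mathscr A.$$
The action $a_t$ is independent of $y_t$, and $y_t=M\Pi_n$ if the action $0$ has been used $n$ times before $t$. By (\ref{4.3}),
$$ \frac1N\E\sum_{t<T}I_{\{a_t=1\}}y_t=\frac p{N(1-p)}\E\sum_{t<T}I_{\{a_t=0\}}y_t\le\frac{2M}T\sum_{n=0}^{T-1}\Pi_n\le26M\varepsilon\ln T.$$
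Integrate (\ref{4.2}) over $\mathscr A$ and use (\ref{4.4}):
$$ \varepsilon+52M\varepsilon\ln T\ge\frac1{28\sqrt{5N}}-\frac{12}{1600N}\ge\frac1{130\sqrt{N}}\ge\frac1{130\sqrt{N_0}}.$$
Hence $(\varepsilon\ln T)^2(\varepsilon T)^{1/\beta}\ge c$, that is, $\varepsilon^{1+2\beta}\ge c\,T^{-1}(\ln T)^{-2\beta}$. This proves (b).
\end{proof}

For $\beta>1/2$ both exponents in Theorem \ref{th:2} are smaller than $1/2$, and the second one tends to $1/3$ as $\beta\to1$. For example, if $\beta=0.9$, then, up to logarithms, the accuracy $\varepsilon$ on $\mathcal K$ requires at least $\varepsilon^{-3}$ steps with the global clock and $\varepsilon^{-2.8}$ steps with the local clock, while $\varepsilon^{-2}$ steps suffice with both.

Some questions remain open. Theorem \ref{th:2} concerns the value estimate rather than the greedy strategy, and we do not claim that its second exponent is exact. The learning rates (\ref{3.3}), (\ref{3.4}) use the number of steps $T$, and their constants are far from practical. Finally, we do not know whether the factor $H^6$ for the strategy which is greedy for the last table can be reduced to $H^4$.

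\end{document}
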